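# Semiring-Generic Schemes for the M Best Distinct Costs Need Superpolylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the m best distinct costs of a graphical model can be found by a *generic* algorithm. Such an algorithm only combines and compares valuations, and it must be correct over every totally ordered semiring whenever the m-best principle of optimality holds. Consider models with n variables, domain size k and induced width w, and let $K=k^{w+1}$. For $k^{\lfloor (w+1)/2\rfloor}\ge 8$, m at least a large constant power of K, and $n\ge\sqrt m$, we show that the worst-case number of combinations is

$$nm\,(K\log m)^{\Theta(\log\log_K m)}.$$

Our main result is the lower bound. It is unconditional, allows randomization, and is attained on a Weighted CSP with integer costs. When costs must be distinct, it rules out the bound $O(nk^wm\log m)$ stated for *elim-m-opt*, for every generic algorithm and already on trees with domain size 8. It does not cover algorithms that rely on special properties of numbers, such as cancellation.

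## 1 Introduction

A user of an optimization model often wants to know which costs are attainable near the optimum, and to see a solution for each. Listing the first m solutions in order, as in Lawler's scheme [15], does not answer this question, since all of them may have the same cost.

Flerova, Rollon and Dechter [11] defined the m-best task over graphical models as finding the m best *distinct* valuations. Their algorithm *elim-m-opt* runs bucket elimination [6] on sets of valuations and is formulated for any totally ordered semiring. They state a running time of $O(nk^wm\log m)$. The analysis charges one queue extraction to each reported value, which is justified if ties do not occur or are reported repeatedly. If ties must be skipped, many extractions can return the same value.

Our goal is to decide whether some other algorithm of the same generality achieves this bound. The obvious bad example, two lists whose $m^2$ sums take $O(m)$ values, does not settle the question, because its tables already have m entries. We need ties that are generated by small tables and that cannot be detected early, in whatever order the functions are combined.

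We will show that such ties exist. In the parameter range given in the abstract, every generic algorithm needs $nm(K\log m)^{\Omega(\log\log_K m)}$ combinations. For fixed k and w this is $nm\,2^{\Omega((\log\log m)^2)}$, so no power of $\log m$ repairs the stated bound. A simpler construction shows that generic algorithms cannot achieve $K^{O(1)}m^{1+o(1)}$ even with arbitrary dependence on n. To show that the main bound cannot be raised, we give a generic scheme that matches it up to the constant in the exponent.

Section 2 gives background. Section 3 defines generic algorithms and reduces lower bounds to a combinatorial property. Section 4 constructs the hard models, and Section 5 presents the matching scheme. Section 6 discusses related work and Section 7 concludes.

## 2 Background

We use minimization throughout. Logarithms are binary unless a base is shown.

**Definition 1 (valuation structure).** *A valuation structure is a totally ordered set $\mathbf A$ with an associative and commutative operator $\otimes$ such that $a\le b$ implies $a\otimes c\le b\otimes c$. Its largest element $\infty$ is absorbing. The other elements are called finite.*

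Monotonicity says exactly that $\otimes$ distributes over min, so $(\mathbf A,\otimes,\min)$ is a semiring.

**Definition 2 (graphical model).** *A graphical model has n variables with domains of size at most k, and a set $\mathbf F$ of functions into $\mathbf A$, given as tables, whose scopes cover the variables. A solution s is a complete assignment. Its cost is $C(s)=\bigotimes_{f\in\mathbf F}f(s)$, and it is feasible if this cost is finite.*

A *Weighted CSP* (WCSP) is a model over $(\mathbb N\cup\{\infty\},+,\min)$. The *size* of a model is its number of table entries. An ordering of induced width at most w [6] is supplied, and $K=k^{w+1}$ with $k\ge2$. We assume $|\mathbf F|\le 2n$, which can be arranged by combining the functions of each bucket.

**Definition 3 (partial solution, context).** *For nonempty $U\subseteq\mathbf F$, a partial solution over U is an assignment t to the variables $var(U)$. Its cost is $\bigotimes_{f\in U}f(t)$. Its context consists of U and the values of t on $var(U)\cap var(\mathbf F\setminus U)$. The restriction of a solution s to $var(U)$, viewed as a partial solution over U, is denoted $s_U$.*

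Any partial solution with the context of $s_U$ can be substituted for $s_U$ in s.

## 3 Generic Algorithms for the M-best Task

### 3.1 The Task and the Model of Computation

**Definition 4 (m-best task).** *The task is to return one solution for each of the m smallest finite values of C, or for all finite values if there are fewer than m.*

Dynamic programming for this task rests on the following principle of optimality.

**Definition 5 (regular model).** *A model is m-regular if, whenever $C(s)$ is among the m smallest finite costs, the cost of every $s_U$ is among the m smallest costs in its context.*

Models over sums of costs or products of probabilities are always regular, since m better costs in a context would give m better total costs. On a regular model, truncating a message to its m best values never removes the cost of such an $s_U$. Hence *elim-m-opt*, with its operators evaluated by brute force, is correct.

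*Example 1.* Some assumption of this kind is needed. Let $\otimes=\max$ and $m=2$. Let $f(X)$ take the values 1, 2 and 9, and let $f'(Y)$ be constantly 5. The attainable costs are 5 and 9, but eliminating X keeps $\{1,2\}$ and loses 9.

**Definition 6 (generic algorithm).** *A generic algorithm receives m, the scopes, the domains, the ordering, and handles to the table entries and to $\infty$. Its only access to the valuation structure is to combine two handles into a new one and to compare two handles. It must solve the m-best task with probability at least 2/3 on every m-regular model, over every valuation structure.*

Our lower bounds count only combinations. Comparisons and all other computation are free. Requiring correctness only on regular models makes the bounds stronger.

### 3.2 Hidden Solutions

An algorithm can dismiss many solutions at once by finding that a restriction they share has the same cost as another partial solution. We look for models in which every such discovery dismisses very little.

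**Definition 7 (tied, hidden).** *A feasible solution s is tied on U if another solution of the same cost agrees with s on $var(\mathbf F\setminus U)$. Given a distribution $\pi$ on feasible solutions, s is $\Lambda$-hidden if $\pi(s)\le1/\Lambda$ and*

$$\Pr_{s^*\sim\pi}[s^*_U=s_U]\le 1/\Lambda\quad\text{for every }U\text{ on which }s\text{ is tied.}$$

**Theorem 1 (adversary).** *Let a WCSP have fewer than m distinct finite solution costs, and let $\Lambda\ge100(m+\text{size})$. Suppose $s\sim\pi$ is $\Lambda$-hidden with probability at least 0.99. Then there is a WCSP with the same scopes, and the same solution costs up to an additive constant, on which every generic algorithm performs at least $\Lambda/20$ combinations in expectation.*

The proof is given in Appendix A.

## 4 Lower Bounds for the M-best Task

### 4.1 Illustrating the Argument through an Example

Random costs can make tied solutions differ in at least t variables. A restriction that exhibits a tie must also assign the neighbors of those variables. In a complete tree, t can be chosen so that there are always many neighbors.

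**Theorem 2 (a fixed tree).** *For every integer $d\ge1$ there are a tree and an integer t with the following property. For all large k there are $m=\Theta(k^t)$ and a WCSP on this tree, with domain size k, on which every generic algorithm performs at least $k^dm$ combinations in expectation.*

*Proof.* Take a complete binary tree of height h, with n nodes. The size of a node set D equals 0 or n, plus a signed sum of the sizes of the subtrees below the edges leaving D. Hence sets with at most $3(d+1)$ leaving edges have at most $2(2h+1)^{3(d+1)}$ different sizes. For large h, some size $t\in\{1,\dots,n\}$ is missed. Every set of t nodes then has at least $d+1$ outside neighbors. So every set of at least t nodes, together with its neighbors, has at least $t+d+1$ nodes.

Put the zero function on every edge. Give each value of each variable an independent uniform cost in $\{0,\dots,R-1\}$, where $R=100\cdot2^nk^t$. There are fewer than $m=nR$ solution costs. Let $\pi$ be uniform.

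A solution has at most $2^nk^t$ other solutions within Hamming distance t, and each has the same cost with probability at most $1/R$. We can therefore fix the costs so that 99% of the solutions have no such tie.

Suppose such a solution s is tied on U through $s'$. Then U contains every function that mentions a variable on which s and $s'$ differ, so $|var(U)|\ge t+d+1$. Also $n\ge t+d+1$. Thus s is $k^{t+d+1}$-hidden, and Theorem 1 gives the claim for large k. □

This model has a constant number of variables. To obtain the factor n, and to handle constant domains, we need a different construction.

### 4.2 Selectors

**Definition 8 (selector).** *Let $1\le g\le P$. A $(P,g)$-selector is a distribution on triples from a set of 3P ports. Write $\mu(A)$ for the probability that the triple contains A. Each triple T in the support must have a number $a(T)\in\{1,3,9,\dots\}$, with $a(T)\le P$, such that for $A\subseteq T$,*

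$$\mu(A)=1,\quad \frac1P,\quad \frac1{gP\,a(T)},\quad \frac1{gP\,a(T)^2}\qquad\text{when } |A|=0,1,2,3 \text{ respectively.}$$

For $T=A\cup B$, define the *gain* $\gamma=\mu(T)/(\mu(A)\mu(B))$. For sizes $(3,0)$, $(2,1)$, $(3,1)$ and $(2,2)$ it equals $1$, $P/a(T)$, $P$ and $gP$. Enlarging A or B cannot decrease it. Therefore

$$\gamma\ge1\ \text{ always},\qquad \gamma\ge P\ \text{ if }A\cap B\ne\emptyset,\qquad \gamma\ge gP\ \text{ if }|A|,|B|\ge2. \tag{1}$$

A level of selectors will enlarge the model by a factor 3P. The extra factor g in (1) is the source of the lower bound.

We realize a selector as a tree of variables, whose leaves are the ports, with hard constraints on the edges. Every variable has a value *off* and is *on* otherwise. The constraints depend on a port only through whether it is on. If the root is off, everything is off. Otherwise the ports that are on form a triple of the support, and each triple arises from exactly one assignment to the non-port variables.

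**The sum selector.** The ports are $\{1,2,3\}\times\mathbb Z_P$, and the triple is $\{(1,x),(2,y),(3,x+y)\}$ for uniform x and y. This is a $(P,P)$-selector with $a(T)=1$. It is realized by one root with $P^2+1$ values, adjacent to all ports.

**The fork selector.** Let $g\le\ell$ and $P=3^{\ell-1}$. The ports are the leaves of a complete ternary tree of height $\ell$. Choose a depth $d\in\{0,\dots,g-1\}$, then a node at that depth (the *fork*), then one leaf below each of its three children, all uniformly.

Put $a(T)=3^{\ell-1-d}$. The fork of T is chosen with probability $a(T)/(gP)$, and any two ports of T determine it. This gives the required values of $\mu$ on pairs and triples. The value on single ports follows by symmetry.

Eight values per variable suffice: *off*, *fork*, and $trunk_i$, $limb_i$ for $i=1,2,3$. The constraints are:

- $trunk_i$ forces child i to be a trunk or a fork, and the other children to be off.
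- *fork* forces all children to be limbs.
- $limb_i$ forces child i to be a limb, and the other children to be off.
- *off* forces all children to be off.

For a port, "limb" means "on". The root is never a limb, and trunks are allowed only at depths less than $g-1$.

**The padding selector** is the fork selector with $\ell=7$ and $g=1$. It picks one port independently from each of three groups of 729.

### 4.3 The Hard Model

Fix a sum or fork selector with $g\ge2^{66}$, called the *main* selector. From now on, P and g are its parameters. Fix an even $h\ge2$ and a real $L\ge P^{5\cdot9^h}$. Put

$$b=3^h,\qquad G=P^hg^{h/6}.$$

Let q be the largest integer for which $Q=729^{3q}$ satisfies $Q^{b/2}\le L$. Then $Q\ge L^{2/b}/3^{18}$ and $L<3^{9b}Q^{b/2}$, which give

$$Q\ge P^{8b},\qquad Q^{b/2}\le L\le Q^{(b+1)/2}. \tag{2}$$

Take a tree of minimum height with q internal nodes, each with three children. We turn it into a *block* recursively. A leaf becomes a Boolean variable, called a *terminal*. An internal node becomes a padding selector, in which every port of group i is the root of a separate copy of the construction for the i-th subtree.

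The *core* consists of h levels of main selectors, with one selector at the top. Every port is the root of a selector of the next level, and every port of the last level is the root of a block. The root of the core is forced on.

A feasible solution is determined by the set S of terminals that are on, and we identify the two. Each such set has $r=b(2q+1)$ elements. Let $\pi$ be the distribution in which all selectors that are on choose their triples independently. For a set D of terminals, let

$$p(D)=\Pr_{S^*\sim\pi}[D\subseteq S^*].$$

**Lemma 1 (few alternatives to likely sets).** *Every feasible S satisfies $\pi(S)\le1/L$ and*

$$\sum_{D\subseteq S:\ p(D)>1/L}\frac{p(S\setminus D)}{\pi(S)}\ \le\ \frac LG .$$

This is the main estimate. It is proved in Appendix B.

**Proposition 1 (costs for the core).** *The core has at most $P^h\log^8L$ variables. It can be given unary costs in $\mathbb N$, zero on off, with fewer than $(L/G)\log^3L$ distinct finite solution costs, such that with probability at least 0.99 over $S\sim\pi$,*

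$$p(S\setminus S')\le1/L\quad\text{for every }S'\ne S\text{ with }C(S')=C(S). \tag{3}$$

*Proof.* By (2), $\log L\ge14bq$. So $r$, $2b$ and $6q+3$ are all at most $\log L$. The tree underlying a block has height H with $3^H\le6q+3$, so a block has at most $2187^H\le\log^7L$ terminals. The core has at most twice as many variables as terminals, hence at most $2(3P)^h\log^7L\le P^h\log^8L$.

Let $E(S)$ be the sum of $\log_3a(T)$ over the triples chosen by main selectors. It is zero for sum selectors, and it is a sum of unary costs on the value *fork* for fork selectors. It determines

$$\pi(S)=Q^{-b}(gP)^{-(b-1)/2}\,9^{-E(S)}.$$

Let $R=\lceil100L/G\rceil$. Give each terminal x an independent uniform weight $\omega(x)\in\{0,\dots,R-1\}$, and put

$$C(S)=rR\cdot E(S)+\sum_{x\in S}\omega(x).$$

The second term is less than $rR$, so solutions of equal cost have equal probability. Since $E(S)+1\le b\log P\le\log L$, there are at most $R\log^2L<(L/G)\log^3L$ costs.

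Fix S and $D\subseteq S$. At most $p(S\setminus D)/\pi(S)$ solutions $S'$ have $\pi(S')=\pi(S)$ and $S\setminus S'=D$. Each such $S'\ne S$ has the cost of S with probability at most $1/R$. By Lemma 1, S violates (3) with probability at most $L/(GR)\le0.01$ over the weights. Averaging over $S\sim\pi$ gives suitable weights. □

### 4.4 The Bound and Its Scope

**Theorem 3 (main lower bound).** *There are absolute constants $c_0,c_1>0$ such that the following holds. Let $k^{\lfloor(w+1)/2\rfloor}\ge8$, $m\ge K^{c_0}$ and $n\ge\sqrt m$. There is a WCSP with at most n variables, domain size at most k and induced width at most w, on which every generic algorithm performs, in expectation, at least*

$$nm\,(K\log m)^{c_1\log\log_Km}$$

*combinations.*

Appendix C proves the theorem by joining many copies of the core. It uses sum selectors when $K\ge\log m$ and fork selectors otherwise. The constants are not optimized, and $c_0$ is very large.

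The hypothesis covers trees with $k=8$ and Boolean models of width 5. The bound also applies to *mbe-m-opt* [11] with $z=w+1$, since no bucket then needs to be split.

The same model limits search and dynamic programming schemes that read the numbers but prune in the usual ways. Call a set of partial solutions a *cover* if every solution s having one of the m best costs either belongs to it, or is tied on some U for which $s_U$ belongs to it. Suppose a scheme omits a solution only when a valid bound excludes it from the m best, or when one of its restrictions was generated and found tied. Then the partial solutions it generates form a cover, whatever its heuristic and order of processing.

**Proposition 2 (size of covers).** *The bound of Theorem 3 also holds for the size of every cover of that WCSP.*

*Proof.* The model comes from Theorem 1, so all its feasible solutions have one of the m best costs. By Definition 7, one partial solution accounts for hidden solutions of total probability at most $1/\Lambda$. A cover therefore has at least $0.99\Lambda$ members. □

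Genericity cannot be dropped from a theorem that counts only combinations. Over the reals, one can merge the m sorted rows $x_i+Y$ of a sum of two lists, computing a sum only if its equality with an earlier sum does not follow linearly from equalities already observed (compare [12]). At most 2m values and 2m independent equalities arise before the m best values are known. So 4m additions suffice, although the bookkeeping may visit $\Omega(m^2)$ pairs. This inference uses cancellation, which the semiring axioms do not provide.

## 5 A Matching Generic Scheme

### 5.1 The Algorithm Definition

Arrange the functions as the leaves of a rooted binary tree, and let $\mathbf F_u$ be the set below node u. We require that $\mathbf F_u$ share at most $3(w+1)$ variables with the other functions, and that u have height $O(1+\log|\mathbf F_u|)$. Appendix D constructs such a tree. Each $\mathbf F_u$ then has at most $\bar K=K^3$ contexts.

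Order partial solutions over the same set lexicographically by the table rows they use, taking the functions from left to right. Procedure *Prune* receives a list of partial solutions over one set. In each context, and for each of the m smallest finite costs present there, it keeps the lexicographically first member.

We compute a pruned list $\lambda_u$ over each $\mathbf F_u$, from the leaves upward. A leaf prunes its table. At a node with children a and b, where $|\mathbf F_a|\ge|\mathbf F_b|$, there are two cases:

- If $|\mathbf F_b|>m$, prune the list of all consistent joins $x\cdot y$ with $x\in\lambda_a$ and $y\in\lambda_b$.
- Otherwise call Extend$(b,J,\{(\lambda_a,\lambda_b)\})$, where $J=\lceil\log\log_{\bar K}(m\bar K)\rceil$.

In both cases each member of the new list is a pair of members of the children's lists. The list at the root is the answer.

**Algorithm 1** Extend

```
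Input:  node u; level j; pairs (X_i, Y_i), Y_i ⊆ λ_u, |Y_i| ≤ K̄^(2^j)
Output: a pruned list of joins x·y with x ∈ X_i, y ∈ Y_i for some i
1: if j = 0 or u is a leaf, return Prune(all such consistent joins)
2: let a, b be the children of u;  θ ← K̄^(2^(j-1))
3: Y_i^a ← members of Y_i whose a-part occurs in at most θ members of Y_i
   Y_i^b ← the other members of Y_i
4: for (c,d) ∈ {(a,b), (b,a)} do
5:     Z ← Extend(c, j, {(X_i, c-parts of Y_i^c)})
6:     for each i and each c-part y of Y_i^c do
           X_{i,y} ← {x·y ∈ Z : x ∈ X_i};  Y_{i,y} ← {y' : y·y' ∈ Y_i^c}
7:     Z_c ← Extend(d, j-1, {(X_{i,y}, Y_{i,y})})
8: return Prune(Z_a ∪ Z_b)
```

### 5.2 Correctness and Complexity

**Theorem 4 (tightness).** *For $m\ge2$, this deterministic generic scheme solves the m-best task on every m-regular model using $nm(K\log m)^{O(\log(2+\log_Km))}$ combinations and comparisons.*

The proof is given in Appendix D.

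**Corollary 1 (trading m against K).** *As $\varepsilon\to0$, the least integer d for which a generic algorithm can guarantee $O_\varepsilon(nK^dm^{1+\varepsilon})$ combinations is $\Theta(\log(1/\varepsilon))$.*

*Proof.* For the lower bound, apply Theorem 3 with $n=m=K^{\lceil1/\varepsilon\rceil}$ and let K grow. For the upper bound, put $x=2+\log_Km$. Since $\log m\le xK$, the overhead in Theorem 4 is $K^{O(\log x)}x^{O(\log x)}$. The first factor is at most $K^{O(\log(1/\varepsilon))}m^{\varepsilon/2}$, and the second is $O_\varepsilon(m^{\varepsilon/2})$. □

## 6 Related Work

**Earlier schemes that report ties.** Lawler [15], Seroussi and Golmard [17], Nilsson [16] and the search algorithms of [10] list the best solutions with multiplicity. Eppstein and Kurz [7] do so in $O(n+m\log n)$ time at bounded treewidth. Our bounds do not apply to that task. They show that asking for distinct costs makes it harder for generic algorithms.

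**Earlier schemes for distinct values.** Brute-force evaluation of the operators of [11] uses $O(nKm^2)$ combinations. For sums, the combination operator is the top-m sumset problem. Bringmann and Nakos [4] solve it for integers in expected time $\tilde O(m^{4/3})$, and Fischer [9] obtains the corresponding prefix-restricted bound for reals. These algorithms are not generic.

Kumabe, Maehara and Sin'ya [14] avoid convolutions in tree knapsack by passing the current list into recursive calls. Their running time is linear in the capacity, with an exponent of n that grows with the number of transitions. Algorithm 1 borrows that form of recursion, the familiar split into high and low degrees [2], and balanced decompositions in the style of [3].

**Earlier lower bounds.** Bringmann and Nakos [4] prove a bound with exponent 1.047 for rectangle coverings of a prefix-restricted sumset. It concerns two explicitly given lists and a different class of algorithms. We know of no published bound that excludes $nK^{O(1)}m\log^{O(1)}m$ for generic algorithms on regular models.

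Several of our ingredients have precedents. Chvátal [5] used random weights to defeat dominance and bounding for knapsack, and [1] studies more general models of this kind. Adversaries that perturb one unexamined value appear in [8, 12]. Hrubeš and Yehudayoff [13] used the fact that complete trees expand at particular set sizes to separate monotone circuits from monotone branching programs. Theorem 2 and the balance argument in Appendix B use the same phenomenon. The selectors and Lemma 1 turn it into a bound that exceeds m times the size of the model, even with constant domains.

## 7 Conclusions

For the parameters of Theorem 3, the overhead of generic inference for the m best distinct costs is $(K\log m)^{\Theta(\log\log_Km)}$. It is subpolynomial in m for fixed K, but exceeds every power of $\log m$. Reaching the bound stated for *elim-m-opt* therefore requires either reporting ties or using more than the semiring axioms and the principle of optimality. We have not determined the constant in the exponent, nor the overhead for the smallest parameters, such as trees of Boolean variables.

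## A Proof of Theorem 1

A *monomial* is a nonempty multiset of finite table entries, where an entry is a pair $(f,t)$ of a function and a row. Multiplication is multiset union. We identify a partial solution of finite cost with its monomial. Every finite handle held by an algorithm is the value of a monomial.

**The base instance.** Give the entry $(f,t)$ an integer vector with the following coordinates:

- coordinate 0 is the cost $f(t)$;
- for each function $f'$, the indicator $[f=f']$;
- for each ordered pair $f'\ne f''$, each variable X they share and each value a, the number $[t\text{ assigns }a\text{ to }X]\,([f=f']-[f=f''])$.

Extend these vectors additively. A monomial has the vector of a feasible solution s exactly when it has one entry per function, these entries are consistent, and their costs sum to $C(s)$.

For an entry with vector $(v_0,\dots,v_{d-1})$, put $\sigma=\beta^d+\sum_iv_i\beta^i$, and extend $\sigma$ additively. For a large integer $\beta$, the values of all entries are positive and within a factor 2 of each other. A monomial u with $\sigma(u)=\sigma(s)$ thus has at most $2|\mathbf F|$ entries. Its coordinates are then bounded independently of $\beta$, so for large $\beta$ it has the vector of s. Applying this to $v\cdot s_{\mathbf F\setminus U}$, or to v if $U=\mathbf F$, we obtain:

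(∗) *If $\sigma(v)=\sigma(s_U)$, then v is a partial solution over U. If moreover $v\ne s_U$, then s is tied on U.*

Let $\mathcal M_0$ be the WCSP whose finite entries are given by $\sigma$. Its solution costs are the original ones plus a constant.

**The perturbed instances.** Fix a feasible s. Let $\chi(u)=0$ if u is a restriction of s, and $\chi(u)=1$ otherwise. Order the pairs $\sigma_s(u)=(\sigma(u),\chi(u))$ lexicographically. We claim that

$$\sigma_s(u)\le\sigma_s(v)\ \Longrightarrow\ \sigma_s(uz)\le\sigma_s(vz).$$

A violation requires $\sigma(u)=\sigma(v)$, $\chi(vz)=0$ and $\chi(uz)=1$. Then $\chi(v)=0$, and hence $\chi(u)=0$. So u and v are restrictions of s, and by (∗) they are over the same set. Thus $u=v$, a contradiction.

It follows that $\sigma_s(u)\otimes\sigma_s(v)=\sigma_s(uv)$ is well defined and monotone. After adding $\infty$, it defines a valuation structure. Let $\mathcal M_s$ be the model whose finite entries are given by $\sigma_s$.

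Consider the context of a restriction of any feasible solution. All finite-cost partial solutions in it extend to feasible solutions by the same completion, so they have fewer than m values of $\sigma$. At most one of them is a restriction of s, so they have at most m values of $\sigma_s$. Hence $\mathcal M_s$ is m-regular and has at most m finite costs. No other solution has the cost of s, so a correct answer on $\mathcal M_s$ must contain s.

**Indistinguishability.** Suppose an algorithm uses fewer than $\Lambda/20$ combinations in expectation on $\mathcal M_0$. With probability at least 1/2 it uses at most $\Lambda/10$. Fix the random choices of such a run. The run holds at most $\text{size}+\Lambda/10$ monomials and outputs at most m solutions.

Draw $s\sim\pi$. By Definition 7, a fixed monomial is a restriction on which a hidden s is tied with probability at most $1/\Lambda$. A fixed solution equals a hidden s with probability at most $1/\Lambda$. Hence, with probability at least

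$$0.99-0.1-(\text{size}+m)/\Lambda\ \ge\ 0.88,$$

the run neither outputs s nor holds a restriction on which s is tied.

In that event, by (∗), any two different held monomials with equal $\sigma$ both have $\chi=1$. Every comparison then has the same outcome in $\mathcal M_s$ as in $\mathcal M_0$. So the run on $\mathcal M_s$ is identical, and its answer is wrong. By averaging, the algorithm fails on some $\mathcal M_s$ with probability at least $0.44>1/3$. □

## B Proof of Lemma 1

The selectors and terminals that are on in S form a ternary tree. Its nodes at depths $0,\dots,h-1$ are main selectors, and its b nodes at depth h are the roots of blocks. All nodes mentioned below belong to this tree.

Given $D\subseteq S$, call a node *full*, *empty* or *mixed* according to whether D contains all, none, or some but not all of the terminals below it. For a selector v, let $A_v$ be its set of nonempty children and $B_v$ its set of nonfull children. Let $\gamma_v$ be the gain of this pair. By independence,

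$$p(D)=\prod_v\mu_v(A_v),\qquad p(S\setminus D)=\prod_v\mu_v(B_v).$$

With $\Gamma(D)=\prod_v\gamma_v$, this gives

$$\frac{p(S\setminus D)}{\pi(S)}=\frac1{p(D)\,\Gamma(D)}. \tag{4}$$

Full and empty nodes have gain 1. A mixed child of v lies in $A_v\cap B_v$.

Define the *mass* $\kappa(D)=\sum_v|A_v|/(3q)$, where the sum is over padding selectors. An empty block contributes 0, a full block contributes 1, and a mixed block contributes a number strictly between. There are $(b-1)/2$ main selectors, each with $\mu_v(A_v)\ge P^{-4}$. Therefore

$$P^{-2b}Q^{-\kappa(D)}\le p(D)\le Q^{-\kappa(D)}. \tag{5}$$

In particular $\pi(S)\le Q^{-b}\le1/L$.

If $p(D)>1/L$, then (2) and (5) give $\kappa(D)<(b+1)/2$. Call D *light* if $\kappa(D)\le(b-1)/2$, and *balanced* if $|\kappa(D)-b/2|<1/2$. Every set in our sum is one or the other.

**Step 1: summing inside a block.** For a node v of a block, consider the subsets of its terminals that make v mixed. Let $Z_v$ be the sum, over these subsets, of the product of $1/\gamma_u$ over the selectors u in the subtree of v. We show by induction that $Z_v\le7$.

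For a terminal, $Z_v=0$. For a padding selector, six of the subsets have no mixed child, and each contributes at most 1. All the others have $\gamma_v\ge729$ by (1). Together they contribute at most $(7+2)^3/729=1$.

**Step 2: light sets.** By Step 1, and since all gains are at least 1, $\sum_{D\subseteq S}1/\Gamma(D)\le9^b$. For light D, (2) and (5) give

$$1/p(D)\le P^{2b}Q^{(b-1)/2}\le LP^{-2b}.$$

By (4), light sets contribute at most $L(9/P^2)^b\le LP^{-b}$. Since $b\ge2h+1$ and $G\le P^{2h}$, this is at most $L/(2G)$.

**Step 3: the gain of a balanced set.** Call a main selector *live* if it has a mixed child. Call a live selector *rich* if $|A_v|,|B_v|\ge2$. Let $\nu$ and $\rho$ be the numbers of live and rich selectors.

Since b is odd, a balanced set has nonintegral mass. It therefore has a mixed block, and a live node at every depth $0,\dots,h-1$. By (1) and $P\ge g$, the product of the main gains is at least

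$$P^\nu g^\rho\ge P^hg^{e},\qquad\text{where } e=\nu-h+\rho.$$

We claim that for each $1\le i\le h-1$, either depth $i-1$ has at least two live nodes, or one of the depths $i-1$ and $i$ has a rich node.

Suppose depth $i-1$ has only one live node and that node is not rich. Two mixed children would make it rich, so there is exactly one mixed node v at depth i. The mixed blocks lie below v, so v is live.

Let $N=3^{h-i}\ge3$ be the number of blocks below v. Every other node at depth i carries mass 0 or N. Since $b/N$ is odd, $b/2\equiv N/2\pmod N$. The mass below v therefore differs from $N/2$ by less than 1/2, and so lies strictly between $N/3$ and $2N/3$. A child of v carries mass at most $N/3$, with equality if it is full. Hence at least two children are nonempty and at most one is full. So v is rich, which proves the claim.

Applying the claim for $i=1,3,\dots,h-1$ gives $e\ge h/2$. Also $e\ge\nu-h$, so $3e\ge\nu$. The product of the main gains is thus at least $P^hg^{\nu/3}$.

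**Step 4: summing over balanced sets.** The *pattern* of D labels each block as full, empty or mixed. It determines $\nu$ and the main gains. Give a pattern with j mixed blocks the weight $7^j$. By Step 1, this bounds the sum of the reciprocal products of padding gains over all sets with that pattern.

The patterns that have a mixed block and exactly $\nu$ live nodes have total weight at most $729^\nu$. To see this, note that the live nodes form a subtree containing the root. Visit them in breadth-first order, and write one of nine symbols for each of their three children:

- for a block: empty, full, or one of seven copies of mixed;
- for a main selector: live, or one of the eight ways to label its children full or empty.

The resulting word of length $3\nu$ determines the pattern and the copy chosen for each mixed block.

Since $729\le g^{1/6}/2$ and $h\ge2$, Step 3 now yields

$$\sum_{D\text{ balanced}}\frac1{\Gamma(D)}\ \le\ P^{-h}\sum_{\nu\ge h}\bigl(729\,g^{-1/3}\bigr)^\nu\ \le\ P^{-h}g^{-h/6}\sum_{\nu\ge h}2^{-\nu}\ \le\ \frac1{2G}.$$

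By (4), balanced sets with $p(D)>1/L$ contribute at most $L/(2G)$. Adding Step 2 completes the proof. □

## C Proof of Theorem 3

Put $x=\log_Km$, $j=\lfloor(w+1)/2\rfloor$ and $k'=k^j\ge K^{1/3}$. We have $c_0\le x\le\log m$, and all estimates below hold once $c_0$ is large enough. Let h be the largest even integer with $5\cdot9^h\le x^{1/3}$. Then $h=\Theta(\log x)$.

**Choice of selector.**

- If $K\ge\log m$, use the sum selector with $P=g=\lfloor\sqrt{k'-1}\rfloor\ge K^{1/7}$. Here $\log_Pm\ge x$.
- If $K<\log m$, use the fork selector with $\ell=g=\lfloor\sqrt{\log m}\rfloor$. Here $\log_Pm\ge\sqrt{\log m}/\log3\ge x^{1/3}$.

In both cases the domains have size at most $k'$, and

$$g\ge(K\log m)^{1/14}\ge2^{66},\qquad P^{5\cdot9^h}\le m,\qquad P^h\le m^{1/100}.$$

Put $L=mG/(2\log m)^3$. Then $m\le L\le m^2$. By Proposition 1, the core has fewer than m finite costs and at most $n_0=P^h(2\log m)^8$ variables.

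**Joining copies.** Take $N=\lfloor n/(2jn_0)\rfloor$ copies of the core, all with the same costs. Since $j\le\log m$, we have $2jn_0\le\sqrt m\le n$, and hence

$$N\ge \frac{n}{P^h(2\log m)^{10}}.$$

Add a path of N three-valued variables, constrained to spell a word of the form *before*, …, *before*, *here*, *after*, …, *after*. Instead of forcing each root on, require that the root of copy i be on exactly when the i-th path variable equals *here*. The result is a tree with at most $2Nn_0$ variables and the same set of finite costs as the core.

Encode each variable by j variables of domain size k, forbidding unused codes. This gives at most n variables and at most 2n functions. Eliminating the groups from the leaves inward gives induced width at most $2j-1\le w$. Feasible solutions, their restrictions and their ties are preserved.

**Hidden solutions.** Choose a copy uniformly, and then choose S in it according to $\pi$. With probability at least 0.99, S satisfies (3). We show that it is then $NL$-hidden. Its own probability is at most $1/(NL)$ by Lemma 1.

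Suppose it is tied on U through $S'$. The terminals of the nonempty set $D=S\setminus S'$ have different values in the two solutions. They therefore occur in no function outside U, and so belong to $var(U)$. Any solution with the same restriction to U has all of D on. This event has probability $p(D)/N$. If $S'$ lies in the same copy, then $p(D)\le1/L$ by (3). Otherwise $D=S$, and $p(D)=\pi(S)\le1/L$.

We may therefore take

$$\Lambda=NL\ \ge\ \frac{nm\,g^{h/6}}{(2\log m)^{13}}\ \ge\ nm\,(K\log m)^{h/84-13}.$$

The size of the model is at most $2nK\le2nm$, so $\Lambda\ge100(m+\text{size})$. Theorem 1 and $h=\Theta(\log\log_Km)$ give the result. □

## D Proof of Theorem 4

**The tree.** Attach each function as a leaf to its bucket in the bucket tree. Split nodes of high degree, delete branches without functions, and suppress nodes of degree two. All internal nodes now have degree three, and the two sides of every edge share at most $w+1$ variables.

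Split this tree recursively into connected clusters with at most three outgoing edges. If a cluster has at most two, cut an edge that leaves at most 3/4 of its nodes on each side. If it has three, find the node at which the paths to them meet, and cut off that node's branches one at a time. Each branch has two outgoing edges, and the remainder keeps three.

Cluster sizes thus shrink by a factor 3/4 within every four levels. A cluster with s functions has at most $2s+1$ nodes. Discarding clusters without functions, and contracting nodes with one child, gives the required tree.

**Correctness.** Call a solution a *target* if it is the lexicographically first solution of one of the m best finite costs. Prune never discards a restriction $s_U$ of a target. Indeed, by regularity its cost is among the m best in its context. An earlier partial solution with the same context and cost could be substituted into s, giving an earlier solution of cost $C(s)$.

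Each call Extend$(u,j,\cdot)$ satisfies three invariants:

1. The $X_i$ are disjoint subsets of one pruned list over a set V. Here V is a union of $J-j+1$ sets $\mathbf F_v$ and is disjoint from $\mathbf F_u$.
2. $Y_i\subseteq\lambda_u$.
3. $|Y_i|\le\bar K^{2^j}$.

They hold initially because $|\lambda_b|\le m\bar K$. Their preservation is immediate, except for the third invariant in line 7. For $c=a$, the bound $|Y_{i,y}|\le\theta$ is the definition of $Y_i^a$. For $c=b$, each a-part occurring in $Y_i^b$ occurs in more than $\theta$ members of $Y_i$. There are thus at most $|Y_i|/\theta\le\theta$ such parts, and again $|Y_{i,y}|\le\theta$.

By induction, a call returns only joins $x\cdot y$ with $x\in X_i$ and $y\in Y_i$ for some i, and it returns every such join that is a restriction of a target. For the latter statement, y lies in some $Y_i^c$. The join of x with the c-part of y is a restriction of the same target, so line 5 returns it. Then line 7 returns $x\cdot y$, and line 8 keeps it.

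Hence each $\lambda_u$ contains the restrictions of all targets, and the pruned list at the root consists exactly of the targets.

**Complexity.** By invariant 1, $\sum_i|X_i|\le m\bar K^{J+1}$. In line 1, each $Y_i$ has at most $\bar K$ members, because either $j=0$ or u is a leaf. Every list passed to Prune therefore has $O(m\bar K^{J+2})$ members. Each join takes one combination, and pruning is done by sorting. Excluding its recursive calls, a call uses $mK^{O(J)}\log m$ operations.

A call that recurses makes two calls at each child, one at level j and one at level $j-1$. The initial node b has height $H=O(\log m)$. Each node below it thus receives at most $\sum_{i\le J}\binom Hi\le(H+1)^J$ calls. The initial call therefore costs $|\mathbf F_b|\,m(K\log m)^{O(J)}$.

A function lies in a smaller child of size at most m at most $1+\log m$ times, so the sizes $|\mathbf F_b|$ sum to $O(n\log m)$. Finally, at most $|\mathbf F|/m$ nodes have two children of size greater than m, and each costs $O((m\bar K)^2\log(m\bar K))$. The total is $nm(K\log m)^{O(J)}$, where $1\le J=O(\log(2+\log_Km))$. □
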